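# A short convergence proof for the symmetric ADMM with indefinite proximal regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Tian and Sun proved global convergence and an ergodic $\mathcal O(1/t)$ rate for the two-block symmetric ADMM with an indefinite proximal term, for step sizes $(r,s)$ in a set $\mathcal D$ and a proximal parameter above an explicit threshold. Their proof builds a Lyapunov function separately on five parts of $\mathcal D$. We give one short argument for the whole range. Two one-step inequalities are summed before their cross terms are estimated. The resulting lower bound is affine in a correlation coefficient $\omega\in[-1,1]$, so only $\omega=\pm1$ must be checked. We assume that a KKT point exists and that the first proximal matrix is positive definite, but need no rank assumption. The same argument gives the best possible threshold $(2+r+s)/4$ when $0<r+s<2$, $r\le s$ and $r^2+s^2\le2$.

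**MSC:** 90C25; 65K05

**Keywords:** symmetric ADMM; indefinite proximal term; global convergence; ergodic rate

## 1 Introduction

For $i=1,2$, let $\mathcal X_i\subseteq\mathbb R^{n_i}$ be a nonempty closed convex set, $\theta_i:\mathbb R^{n_i}\to\mathbb R$ a convex function and $A_i\in\mathbb R^{m\times n_i}$. Given $b\in\mathbb R^m$, we consider

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\}.\tag{1}$$

The symmetric alternating direction method of multipliers (ADMM) minimizes the augmented Lagrangian of (1), with penalty $\beta>0$, in $x_1$ and then in $x_2$. Each minimization is followed by a multiplier step, of length $r$ and $s$ respectively. He, Ma and Yuan [2] proved convergence on

$$\mathcal D=\Big\{(r,s)\ \Big|\ |r|<1,\ \ 0<s<\tfrac{1+\sqrt5}2,\ \ r+s>0,\ \ |r|<1+s-s^2\Big\}.$$

Adding a proximal term with matrix $G=\tau I-\beta A_2^\top A_2$ reduces the second subproblem to a proximal mapping. Long steps correspond to small $\tau$, for which $G$ may be indefinite. Such matrices were studied for $r=0$ in [3, 4] and for $s=1$ in [5, 6]. Sun, Tian and Sun [1] treated all of $\mathcal D$. For $\tau>c(r,s)\beta\|A_2^\top A_2\|$, with the function $c(r,s)<1$ recalled in (3), they obtained global convergence under full column rank of $A_1$ and $A_2$, and an ergodic $\mathcal O(1/t)$ rate [1, Theorems 3.3 and 3.4]. Other parameter regions for schemes with two multiplier steps and indefinite terms appear in [7, 8, 9].

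The usual proofs seek a quantity that decreases at every iteration. Cross terms between consecutive iterations must then be split with weights adapted to $(r,s)$, and the remainders carried in a Lyapunov function. This leads to five cases in [1]. It leads to three cases in the early version of Gu, Jiang and Han [7], even though there $r\ge0$ and the proximal terms are semidefinite.

We prove both theorems of [1] without constructing a decreasing quantity. After summation over the iterations, a delay of one step becomes an isometry of a sequence space. Completing one square then handles all step sizes at once (Lemma 3.3). The five parts of $\mathcal D$ are needed only to compare our hypothesis with the piecewise formula for $c(r,s)$, a scalar check that involves no iterates.

Several ingredients are known. Lemmas 3.1 and 3.2 are forms of standard inequalities [1, 2, 7], and we prove them directly. Using the second with a reduced weight is the idea behind the optimal constant $3/4$ in [4]. Testing a summed quadratic form on whole sequences is the viewpoint of integral quadratic constraints, applied to optimization methods in [10] and to ADMM under strong convexity in [11]. The last step of Theorem 3.1 is the usual quasi-Fejér argument. Our contribution is the reduction in Lemma 3.3, which replaces the case-by-case constructions.

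Section 2 introduces the parameter condition and shows that it covers the range of [1]. Section 3 contains the algorithm and the convergence proof. Section 4, which that proof does not need, gives a region where the condition is sharp. Section 5 concludes.

## 2 Preliminaries

For a symmetric matrix $K$, possibly indefinite, write $\|v\|_K^2=\langle Kv,v\rangle$. Put $x=(x_1,x_2)$, $w=(x,\lambda)$, $A=(A_1,A_2)$ and $\theta(x)=\theta_1(x_1)+\theta_2(x_2)$. Let $f_i$ equal $\theta_i$ on $\mathcal X_i$ and $+\infty$ elsewhere. The set of KKT points is

$$\mathcal W^*=\{w\mid A_1^\top\lambda\in\partial f_1(x_1),\ A_2^\top\lambda\in\partial f_2(x_2),\ Ax=b\}.\tag{2}$$

This is the solution set of the variational inequality used in [1]. As in [1], we take $\mathcal W^*$ to be nonempty throughout. This does not follow from solvability of (1) alone, but it is necessary for convergence to a point of $\mathcal W^*$.

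The threshold of [1] is defined on $\mathcal D$ by

$$c(r,s)=\begin{cases}
s+\dfrac{(1-s)^2}{2-r-s}&\text{on }\mathcal D_1:\ s<1,\\[2mm]
\dfrac{4-r-r^2}{5-3r}&\text{on }\mathcal D_2:\ s=1,\\[2mm]
\dfrac{7s^2-22s+23}{5s^2-20s+25}&\text{on }\mathcal D_3:\ s>1,\ r=0,\\[2mm]
\dfrac{r^3+r^2-r-5}{3r^2-2r-5}&\text{on }\mathcal D_4:\ s>1,\ r>0,\\[2mm]
\dfrac{(r^2+r-4)s^2-(r^2+4r-9)s-(r-1)^2}{s(2-s)(5-3r)}&\text{on }\mathcal D_5:\ s>1,\ r<0.
\end{cases}\tag{3}$$

We use a single condition instead. For a weight $\gamma\ge0$, set

$$\kappa=2-r-s,\qquad a_0=1-r-\gamma(1+r),\qquad a_1=\gamma(1-s),$$

$$h(\omega)=\alpha-r-2\gamma r-2\gamma(1-\alpha)(1-\omega).$$

**Definition 2.1** The triple $(r,s,\alpha)$ is *admissible* if $0<r+s<2$, $\alpha>0$, and for some $\gamma\ge0$,

$$\kappa\,h(1)>(a_0+a_1)^2,\qquad \kappa\,h(-1)>(a_0-a_1)^2.\tag{4}$$

**Lemma 2.1** *If $(r,s)\in\mathcal D$, then $0<c(r,s)<1$, and $(r,s,\alpha)$ is admissible for every $\alpha\in(c(r,s),1)$.*

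*Proof* For $s<1$ we have $\kappa>0$, $c=(1-rs)/\kappa>0$ and $1-c=(1-r)(1-s)/\kappa>0$. Take $\gamma=0$. Both inequalities in (4) become $\kappa(\alpha-r)>(1-r)^2$, which is $\alpha>c$.

For $s\ge1$, subtracting (3) from $1$ gives

$$1-c=\frac{(1-r)^2}{5-3r}\,\chi,\qquad \chi=1-\frac{(s-1)^2}{(1+r)\nu},$$

with the values below. When $s=1$, quotients with denominator $\nu$ are read as zero.

| | $\mathcal D_2$ | $\mathcal D_3$ | $\mathcal D_4$ | $\mathcal D_5$ |
|---|---|---|---|---|
| $\chi$ | $1$ | $\frac{2(1+s-s^2)}{s^2-4s+5}$ | $\frac r{1+r}$ | $\frac{1+s-s^2}{s(2-s)}$ |
| $\nu$ | $0$ | $\frac{s^2-4s+5}3$ | $(s-1)^2$ | $\frac{s(s-1)(2-s)}{1+r}$ |

Since $0<\chi\le1$ and $0<(1-r)^2<5-3r$, we have $0<c<1$. Also $0\le\nu<\kappa$. Indeed, in the first three columns $\kappa-\nu$ equals $1-r$, $(1+s-s^2)/3$ and $1+s-s^2-r$. In the last, $s(s-1)<1+r$ gives $\nu<2-s<\kappa$.

Take $\gamma=(1-r)/(1+r)$. Then $a_0=0$ and

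$$h(-1)=\frac{(1-r)^2-(5-3r)(1-\alpha)}{1+r}=\frac{a_1^2}{\nu}+\frac{5-3r}{1+r}\,(\alpha-c).\tag{5}$$

Hence $h(1)\ge h(-1)>a_1^2/\kappa$, which is (4). □

## 3 Algorithm and convergence results

Let $\mathcal L_\beta(x_1,x_2,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle+\frac\beta2\|Ax-b\|^2$.

**Algorithm 3.1** Choose an admissible triple $(r,s,\alpha)$, a penalty $\beta>0$ and symmetric matrices $P$, $G$ with

$$P\succ0,\qquad G_0:=G+(1-\alpha)\beta A_2^\top A_2\succ0.\tag{6}$$

Starting from any $w^0$, compute for $k=1,2,\dots$

$$\begin{cases}
x_1^{k}=\operatorname{argmin}_{x_1\in\mathcal X_1}\big\{\mathcal L_\beta(x_1,x_2^{k-1},\lambda^{k-1})+\frac12\|x_1-x_1^{k-1}\|_P^2\big\},\\
\lambda^{k-1/2}=\lambda^{k-1}-r\beta(A_1x_1^{k}+A_2x_2^{k-1}-b),\\
x_2^{k}=\operatorname{argmin}_{x_2\in\mathcal X_2}\big\{\mathcal L_\beta(x_1^{k},x_2,\lambda^{k-1/2})+\frac12\|x_2-x_2^{k-1}\|_G^2\big\},\\
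\lambda^{k}=\lambda^{k-1/2}-s\beta(Ax^{k}-b).
\end{cases}\tag{7}$$

By (6) and $\alpha>0$, both subproblems are strongly convex, so the iterates are well defined.

**Remark 3.1** The method of [1] is (7) with $(r,s)\in\mathcal D$, $P\succ0$ and

$$G=\tau I-\beta A_2^\top A_2,\qquad \tau>c(r,s)\,\beta\|A_2^\top A_2\|.\tag{8}$$

Choose $\alpha\in(c(r,s),1)$ with $\tau>\alpha\beta\|A_2^\top A_2\|$. Then $G_0=\tau I-\alpha\beta A_2^\top A_2\succ0$. By Lemma 2.1, every parameter choice allowed in [1] is therefore allowed in Algorithm 3.1.

Replacing $(A,b,\lambda)$ by $(\sqrt\beta A,\sqrt\beta\,b,\lambda/\sqrt\beta)$ makes the penalty equal to $1$ and leaves $x^k$, $P$, $G$ and $G_0$ unchanged. **We take $\beta=1$ in the following notation and proofs.** For $k\ge1$ put

$$e_k=Ax^k-b,\qquad d_k=x_2^k-x_2^{k-1},\qquad p_k=A_2d_k,$$

and let

$$T=G+(1-r)A_2^\top A_2=G_0+(\alpha-r)A_2^\top A_2.$$

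We have $\alpha>r$: this is clear if $r<0$, and follows from $h(1)>0$ if $r\ge0$. Thus $T\succ0$.

The multiplier updates and the optimality conditions of the subproblems in (7) read

$$\lambda^k=\lambda^{k-1}-(r+s)e_k+rp_k,\qquad \xi_i^k\in\partial f_i(x_i^k)\quad(i=1,2),\tag{9}$$

where

$$\begin{aligned}
\xi_1^k&=A_1^\top(\lambda^{k-1}-e_k+p_k)-P(x_1^k-x_1^{k-1}),\\
\xi_2^k&=A_2^\top(\lambda^{k-1}-e_k+p_k-re_k)-Td_k\\
&=A_2^\top\big(\lambda^k-(1-s)e_k\big)-Gd_k.
\end{aligned}\tag{10}$$

Fix $w^*\in\mathcal W^*$. The function

$$\ell(x)=\theta(x)-\theta(x^*)-\langle\lambda^*,Ax-b\rangle$$

is convex, and by (2) it is nonnegative on $\mathcal X_1\times\mathcal X_2$. Define

$$\mu^k=\lambda^k-\lambda^*-rA_2(x_2^k-x_2^*),\qquad
E_k=\|x_1^k-x_1^*\|_P^2+\|x_2^k-x_2^*\|_T^2+\frac{\|\mu^k\|^2}{r+s}.$$

Then $E_k$ is a positive definite quadratic form in $w^k-w^*$. It is the squared $H$-norm of [1], written in diagonal form.

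**Lemma 3.1** *For $k\ge1$,*

$$E_k+2\ell(x^k)+\|x_1^k-x_1^{k-1}\|_P^2+R_k\le E_{k-1},\tag{11}$$

*where $R_k=\|d_k\|_T^2-2(1-r)\langle e_k,p_k\rangle+\kappa\|e_k\|^2$.*

*Proof* The subgradient inequalities, (10) and $A(x^k-x^*)=e_k$ give

$$\begin{aligned}
\ell(x^k)&\le\sum_{i=1}^2\langle\xi_i^k-A_i^\top\lambda^*,\,x_i^k-x_i^*\rangle\\
&=\langle\mu^{k-1}-e_k+(1-r)p_k,\,e_k\rangle-\langle P(x_1^k-x_1^{k-1}),x_1^k-x_1^*\rangle-\langle Td_k,x_2^k-x_2^*\rangle.
\end{aligned}$$

By (9), $\mu^k=\mu^{k-1}-(r+s)e_k$, so

$$2\langle\mu^{k-1},e_k\rangle=\frac{\|\mu^{k-1}\|^2-\|\mu^k\|^2}{r+s}+(r+s)\|e_k\|^2.$$

Substitute this, and apply $2\langle K(u-v),u\rangle=\|u\|_K^2-\|v\|_K^2+\|u-v\|_K^2$ to the terms with $K=P$ and $K=T$. The result is (11). □

The number $R_k$ may be negative. We control its partial sums by a second inequality.

**Lemma 3.2** *For $k\ge2$,*

$$M_k:=\langle rp_k-(1+r)e_k+(1-s)e_{k-1},\,p_k\rangle-\langle G(d_k-d_{k-1}),d_k\rangle\ge0.\tag{12}$$

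*Proof* By (9) and the last line of (10), $M_k=\langle\xi_2^k-\xi_2^{k-1},x_2^k-x_2^{k-1}\rangle$, and $\partial f_2$ is monotone. □

Define $M_1$ by the formula in (12), with the convention that $e_0$, $d_0$ and $p_0$ are zero. Its sign does not matter. Fix $\gamma$ as in Definition 2.1. Since the inequalities (4) are strict, we can also fix $\eta\in(0,\kappa)$, depending only on $r,s,\alpha$, with

$$(\kappa-\eta)\,h(\pm1)\ge(a_0\pm a_1)^2.\tag{13}$$

**Lemma 3.3** *For every $N\ge1$,*

$$\sum_{k=1}^N(R_k-2\gamma M_k)\ \ge\ \sum_{k=1}^N\big(\|d_k\|_{G_0}^2+\eta\|e_k\|^2\big).$$

*Proof* Writing $G$ and $T$ in terms of $G_0$, we have

$$\begin{aligned}
R_k-2\gamma M_k={}&\|d_k\|_{G_0}^2+2\gamma\langle G_0(d_k-d_{k-1}),d_k\rangle\\
&+(\alpha-r-2\gamma r)\|p_k\|^2-2\gamma(1-\alpha)\langle p_k-p_{k-1},p_k\rangle\\
&+\kappa\|e_k\|^2-2\langle a_0e_k+a_1e_{k-1},p_k\rangle.
\end{aligned}\tag{14}$$

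Let $\mathbf d,\mathbf p,\mathbf e$ be the sequences indexed by $\mathbb Z$ that equal $d_k,p_k,e_k$ for $1\le k\le N$ and vanish elsewhere. Use the inner product $\langle\mathbf u,\mathbf v\rangle=\sum_k\langle u_k,v_k\rangle$. The shift $(S\mathbf v)_k=v_{k-1}$ is unitary, and it also preserves the $G_0$-norm. By the Cauchy–Schwarz inequality,

$$\langle G_0S\mathbf d,\mathbf d\rangle\le\|\mathbf d\|_{G_0}^2,\qquad
\langle S\mathbf p,\mathbf p\rangle=\omega\|\mathbf p\|^2\quad\text{for some }\omega\in[-1,1].$$

Sum (14) over $k=1,\dots,N$. The first line contributes at least $\|\mathbf d\|_{G_0}^2$. The second contributes exactly $h(\omega)\|\mathbf p\|^2$. Completing the square in the third gives

$$\begin{aligned}
\kappa\|\mathbf e\|^2-2\langle\mathbf e,\,a_0\mathbf p+a_1S^{-1}\mathbf p\rangle
&\ge\eta\|\mathbf e\|^2-\frac{\|a_0\mathbf p+a_1S^{-1}\mathbf p\|^2}{\kappa-\eta}\\
&=\eta\|\mathbf e\|^2-\frac{a_0^2+a_1^2+2a_0a_1\omega}{\kappa-\eta}\,\|\mathbf p\|^2.
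\end{aligned}$$

The total coefficient of $\|\mathbf p\|^2$ is therefore

$$h(\omega)-\frac{a_0^2+a_1^2+2a_0a_1\omega}{\kappa-\eta}.$$

It is affine in $\omega$ and nonnegative at $\omega=\pm1$ by (13). Hence it is nonnegative on $[-1,1]$. □

Now sum (11). Lemma 3.3 and the bound $\sum_{k=1}^NM_k\ge M_1$ from Lemma 3.2 yield, for every $N\ge1$,

$$E_N+\sum_{k=1}^N\Big(2\ell(x^k)+\|x_1^k-x_1^{k-1}\|_P^2+\|d_k\|_{G_0}^2+\eta\|e_k\|^2\Big)\le E_0-2\gamma M_1=:2C.\tag{15}$$

Every term on the left is nonnegative, and $C$ does not depend on $N$. Both theorems follow from this estimate.

**Theorem 3.1** *Suppose $\mathcal W^*\ne\emptyset$. The sequence $\{w^k\}$ generated by Algorithm 3.1 is bounded and converges to a point of $\mathcal W^*$. In particular, this holds for (7) whenever $(r,s)\in\mathcal D$, $P\succ0$ and $G$ satisfies (8).*

*Proof* By (15), $\{w^k\}$ is bounded, and the sequences $x^k-x^{k-1}$, $p_k$ and $e_k$ are square summable. Consequently $\sum_k|R_k|<\infty$. By (9) and (10), we also have $\xi_i^k-A_i^\top\lambda^k\to0$.

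Take a convergent subsequence $w^{k_j}\to w^\infty$. The graphs of $\partial f_1$ and $\partial f_2$ are closed and $e_k\to0$, so $w^\infty\in\mathcal W^*$. Now choose $w^*=w^\infty$ in the definition of $E_k$, which does not affect $R_k$. By (11),

$$\sup_{k\ge k_j}E_k\le E_{k_j}+\sum_{k>k_j}|R_k|\longrightarrow0\qquad(j\to\infty).$$

Thus $w^k\to w^\infty$. □

**Theorem 3.2** *Under the assumptions of Theorem 3.1, let $w^*\in\mathcal W^*$ and $\bar x^t=\frac1t\sum_{k=1}^tx^{k+1}$. With $\eta>0$ from (13) and $C$ from (15), for every $t\ge1$ and in the original variables,*

$$\theta(\bar x^t)-\theta(x^*)+(\bar x^t-x^*)^\top(-A^\top\lambda^*)+\frac{\eta\beta}2\|A\bar x^t-b\|^2\le\frac Ct.\tag{16}$$

*Proof* Taking $N=t+1$ in (15) gives $\sum_{k=2}^{t+1}\big(\ell(x^k)+\frac\eta2\|Ax^k-b\|^2\big)\le C$. Divide by $t$, apply Jensen's inequality and undo the scaling. □

**Remark 3.2** Inequality (16) also holds with the particular constants of [1, Theorem 3.4]. Let $(r,s)\in\mathcal D$ and $\alpha\in(c(r,s),1)$, and take $\gamma$ and $\nu$ from the proof of Lemma 2.1.

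If $s<1$, then $\gamma=0$, and (15) for the run started at $w^1$ gives $2C=E_1$. If $s\ge1$, then $a_0=0$. With all sums taken over $2\le k\le t+1$, Young's inequality gives

$$\begin{aligned}
2\sum\langle G_0(d_k-d_{k-1}),d_k\rangle&\ge-\|d_1\|_{G_0}^2,\\
2\sum\langle p_k-p_{k-1},p_k\rangle&\le\|p_1\|^2+4\sum\|p_k\|^2,\\
2a_1\sum\langle e_{k-1},p_k\rangle&\le\nu\|e_1\|^2+\nu\sum\|e_k\|^2+\frac{a_1^2}\nu\sum\|p_k\|^2.
\end{aligned}$$

Insert these in the sum of (14). The coefficient of $\sum\|p_k\|^2$ is $h(-1)-a_1^2/\nu$, which is positive by (5). Then (11), (12) and Jensen's inequality give (16) with

$$\eta=\kappa-\nu,\qquad 2C=E_1+\nu\|e_1\|^2+\gamma\|d_1\|_{G_0}^2+\gamma(1-\alpha)\|p_1\|^2.$$

These are the constants of [1, (40)–(41)]. There we read $v$ as $w$, $x_2^2$ as $x_2^1$, and $G_0$ as $\tilde\tau I-\beta A_2^\top A_2$ with $\tilde\tau=\tau/\alpha$, which is how that matrix is used in the proof of [1, Lemma 3.3].

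## 4 A sharp threshold and an example

Another choice of $\gamma$ gives the optimal proximal parameter on a circular sector. The case $(r,s)=(0,1)$ is due to He, Ma and Yuan [4], and the case $s=1$ to Jiang, Wu and Cai [6]. The example below follows the idea of [4]. The sector overlaps the regions studied in [7, 8, 9], and we claim no priority for the threshold itself.

**Corollary 4.1** *Let $0<r+s<2$, $r\le s$ and $r^2+s^2\le2$. Suppose $\mathcal W^*\neq\emptyset$, $P\succ0$ and $G=\tau I-\beta A_2^\top A_2$. The conclusions of Theorems 3.1 and 3.2 hold for (7) if*

$$\tau>\frac{2+r+s}4\,\beta\|A_2^\top A_2\|.$$

*There is an instance of (1) on which convergence fails, from a suitable starting point, for every positive $\tau$ violating this inequality.*

*Proof* Put $\sigma=r+s$, $\delta=s-r$ and $\Delta=1-rs-\alpha\kappa$. Expanding (4) turns it into

$$\Delta<2\gamma\delta-\gamma^2\sigma^2,\qquad(1+4\gamma)\Delta<2\gamma\delta-\gamma^2(2-\delta)^2.$$

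The hypotheses give $0\le\delta<2$ and $\sigma^2\le4-\delta^2$. Take $\gamma=\delta/(4-2\delta)$. The first right-hand side is at least $2\gamma\delta-\gamma^2(4-\delta^2)=\delta^2/4$, and the second equals $(1+4\gamma)\delta^2/4$. So (4) holds if $\Delta<\delta^2/4$, that is, if $\alpha>(2+\sigma)/4$. Choosing such an $\alpha$ with $\tau>\alpha\beta\|A_2^\top A_2\|$ proves the first assertion.

For the second, take $\theta_1=\theta_2=0$, $\mathcal X_1=\{0\}$, $\mathcal X_2=\mathbb R$, $A_1=A_2=1$, $b=0$ and $\beta=1$. Then (7) is the linear iteration

$$x_2^k=x_2^{k-1}+\frac{\lambda^{k-1}-(1+r)x_2^{k-1}}\tau,\qquad\lambda^k=\lambda^{k-1}-rx_2^{k-1}-sx_2^k.$$

Its matrix has trace $2-(1+\sigma)/\tau$ and determinant $1-1/\tau$. The characteristic polynomial therefore takes the value $4-(2+\sigma)/\tau$ at $-1$. If $0<\tau\le(2+\sigma)/4$, this value is nonpositive, so there is a real eigenvalue at most $-1$. The iterates started at a corresponding eigenvector do not converge. □

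## 5 Conclusions

The convergence theorem and the ergodic rate of [1] follow from the single summed estimate (15), on the whole parameter range of [1] and without rank assumptions. The proof needs only two standard one-step inequalities and the two scalar conditions (4). These conditions are sharp on the sector of Corollary 4.1. We do not claim that they are necessary elsewhere.
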